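# On the Price of Moving the Weights in Robust Meta-Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Bayesian optimization often transfers knowledge by averaging the acquisition functions of $M$ earlier tasks with that of the current task. The earlier tasks share a fading weight $\nu_t$, and its division among them is updated online. We ask what these updates cost when the earlier tasks are misleading. We show that the worst-case regret of RM-GP-UCB equals, up to the usual cost of exploration, the optimal revenue of a monopolist who sells $M$ goods. With fixed weights, this revenue is proportional to $\max_t t\nu_t$, whereas the known bound is proportional to $\sum_t\nu_t$. If the weights travel a total distance $V$, the worst case is multiplied by
$$\Theta_M\big((1+V)^{1-2^{1-M}}\big),$$
even when they stay arbitrarily close to uniform. The exponent is $1/2$ for two tasks, $3/4$ for three and $7/8$ for four. We also show that the weight update proposed for RM-GP-UCB can incur $\Omega(\log M)$ times the regret of every fixed choice of weights.

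## 1 Introduction

*Bayesian optimization* (BO) maximizes an expensive black-box function by fitting a *Gaussian process* (GP) and querying the maximizer of an acquisition function. When related tasks have been solved before, a scalable way to reuse them is to keep one GP per task and combine the tasks with weights (Feurer et al., 2018; Wistuba et al., 2018). Dai et al. (2022) gave this approach a robustness guarantee. Their RM-GP-UCB averages upper confidence bounds, and their RM-GP-TS randomizes between Thompson samples. Both give the earlier tasks a total weight $\nu_t$, which is divided according to *meta-weights* $\omega_t$. Their regret bounds charge each iteration $\nu_t$ times the weighted dissimilarity of the tasks, and the meta-weights are learned by minimizing this charge.

In such a bound, changing the meta-weights is free, because each iteration is charged separately. A misleading task, however, has a single acquisition function with which to mislead the algorithm in all iterations. This raises a question: *how much regret can earlier tasks actually cause, and does moving the meta-weights let them cause more?*

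We answer it in three steps. **Firstly**, we identify the worst-case regret of RM-GP-UCB, for every prescribed sequence of weights, with the optimal revenue in a pricing problem (Secs. 3 and 4). This gives the exact price of fixed weights. Together with a lower bound for RM-GP-TS, it also separates the two algorithms, which were previously compared through upper bounds. **Secondly**, we determine the price of moving the weights by a total distance $V$. Its exponent is exactly $1-2^{1-M}$ for every $M$ (Sec. 5.1). **Lastly**, we show that the update rule of Dai et al. can pay a factor of order $\log M$. This is its worst case whenever one task is consistently estimated to be the most similar (Sec. 5.2).

## 2 Background and Problem Formulation

**Bayesian Optimization.** The domain $\mathcal D$ is finite. The target $f$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k\le1$. In iteration $t\le T$, the algorithm queries $x_t$ and observes $f(x_t)$ with independent $\mathcal N(0,\sigma^2)$ noise. Write $\Delta(x)=\max f-f(x)$. The regret is $R_T=\sum_{t\le T}\Delta(x_t)$.

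Let $\mu_t$ and $\sigma_t$ be the GP posterior mean and standard deviation after $t$ observations, with regularizer $\lambda=1+2/T$. Let $\gamma_t$ be a non-decreasing upper bound on $\frac12\log\det(I+K_t/\lambda)$ over all Gram matrices $K_t$ of $t$ inputs. We use the following known result.

**Lemma 1** (Abbasi-Yadkori, 2012; Durand et al., 2018, Theorem 1). *With probability at least $1-\delta'$, for all $t$ and $x$,*
$$|f(x)-\mu_t(x)|\le\Big(B+\sigma\lambda^{-1/2}\sqrt{2\gamma_t+2\log(1/\delta')}\Big)\sigma_t(x).$$

**Robust Meta-Bayesian Optimization.** There are $M$ meta-functions $f_i$ of norm at most $B$. Each comes with at most $N$ noisy observations $(x_{i,j},y_{i,j})$, which give a posterior mean $\overline\mu_i$ and standard deviation $\overline\sigma_i$. Following Dai et al., fix $\delta\in(0,1)$ and set
$$\beta_t=B+\sigma\sqrt{2(\gamma_{t-1}+1+\log(4/\delta))},\qquad \tau=B+\sigma\sqrt{2(\gamma_N+1+\log(4M/\delta))}.$$
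Put $U_t=\mu_{t-1}+\beta_t\sigma_{t-1}$ and $\overline U_i=\overline\mu_i+\tau\overline\sigma_i$. Given $\nu_t\in[0,1]$ and a probability vector $\omega_t$, RM-GP-UCB queries a maximizer of
$$\zeta_t=\nu_t\sum_{i=1}^M\omega_{t,i}\overline U_i+(1-\nu_t)U_t. \tag{1}$$

RM-GP-TS maximizes a Thompson sample of the target with probability $1-\nu_t$. Otherwise it maximizes $\sum_i\omega_{t,i}\overline f_i^{\,t}$, where $\overline f_i^{\,t}$ is drawn from the $i$-th posterior with its covariance multiplied by $\tau^2$.

We call weights *prescribed* if they do not depend on the data.

**Dissimilarity.** Write $\operatorname{osc}(h)=\max h-\min h$ for a function or vector $h$. We measure the dissimilarity of meta-task $i$ by its *acquisition gap*
$$g_i=\operatorname{osc}(\overline U_i-f).$$
The analysis of Dai et al. bounds this quantity in terms of $\tau$, the sample size and the function gap $\max_j|f(x_{i,j})-f_i(x_{i,j})|$. Throughout, $G_i>0$ denotes an upper bound on $g_i$, and $G=\max_iG_i$.

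## 3 Meta-Tasks as Goods for Sale

Consider a seller of $M$ goods who faces $T$ buyers with valuations $v_t\in\mathbb R_+^M$. A *menu* is a finite set of entries $(q,p)\in[0,1]^M\times\mathbb R_+$, at least one of which has price $p=0$. Buyer $t$ picks an entry that maximizes the utility $v_t\cdot q-p$. The largest possible total payment is the value of a linear program:
$$\mathrm{Rev}=\max\Big\{\sum_tp_t:\ q_t\in[0,1]^M,\ p_t\ge0,\ \ v_t\cdot q_t-p_t\ge\max(0,\ v_t\cdot q_s-p_s)\ \ \forall s,t\Big\}. \tag{2}$$
We associate with RM-GP-UCB the valuations
$$v_t=\nu_t\,(\omega_{t,1}G_1,\ldots,\omega_{t,M}G_M). \tag{3}$$

To see why, replace $U_t$ in (1) by $f$, which gives
$$F_t=f+\nu_t\sum_i\omega_{t,i}(\overline U_i-f).$$
Define $q_i(x)=[(\overline U_i-f)(x)-\min(\overline U_i-f)]/G_i\in[0,1]$. Up to a term that does not depend on $x$,
$$F_t(x)=v_t\cdot q(x)-\Delta(x). \tag{4}$$
Every input is therefore a menu entry. Its goods are the errors of the meta-tasks at that input, and its price is its regret. The next lemma says that the algorithm is nearly a rational buyer (proof in Appendix A.1).

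**Lemma 2.** *Let $e_t=\max F_t-F_t(x_t)$. With probability at least $1-\delta/4$,*
$$\sum_{t\le T}e_t\le E_T:=6\beta_T\sqrt{T\gamma_T}.$$

The quantity $E_T$ is the usual regret bound for GP-UCB. It is $\widetilde{\mathcal O}(\sqrt T)$ for the squared exponential (SE) kernel.

## 4 Theoretical Analysis

### 4.1 RM-GP-UCB

Theorem 1 shows that the correspondence is tight (proof in Appendix A). By an *SE instance* we mean one with $k(x,x')=e^{-\|x-x'\|^2/2}$, a finite domain in the unit ball of $\mathbb R^{M+1}$, and $B=G\sqrt{2e(M+1)}$. For such instances we take $\gamma_t$ to be the maximum information gain of the ball, so that $E_T$ is the same for all of them. The noise level is arbitrary.

**Theorem 1 (Regret is revenue).**

*(a) For any meta-observations and any weights, which may depend on the data, RM-GP-UCB satisfies with probability at least $1-\delta/4$*
$$\sqrt{R_T}\le\sqrt{\mathrm{Rev}}+\sqrt{E_T}.$$

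*(b) For any $T$, any prescribed weights, any $G_1,\ldots,G_M>0$ and any $\epsilon>0$, there is an SE instance on which, with probability at least $1-\delta/2$, we have $g_i\le G_i$ for all $i$ and*
$$\sqrt{R_T}\ge\sqrt{\mathrm{Rev}}-\sqrt{E_T}-\epsilon.$$

Hence the worst-case regret is $(1+o(1))\mathrm{Rev}$ whenever $\mathrm{Rev}/E_T\to\infty$. In our notation, the transfer term in Theorem 1 of Dai et al. is $\sum_t\|v_t\|_1$. This is what the seller would earn by charging every buyer their full value, which a common menu generally cannot do. For fixed weights, the best menu posts a single price (proof in Appendix C.1).

**Corollary 1 (Fixed weights).** *If $\omega_t=\omega$ for all $t$ and $\nu_t$ is non-increasing, then*
$$\mathrm{Rev}=\Big(\sum_i\omega_iG_i\Big)\max_{t\le T}t\nu_t.$$

Intuitively, a very bad input is abandoned early, and an input that attracts the algorithm for a long time must be nearly optimal. Offering inputs of both kinds does not help, because early iterations can choose the nearly optimal one too.

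### 4.2 RM-GP-TS

Randomization gives no such protection, since an iteration that follows the meta-tasks does not weigh their advice against the target's posterior (proof in Appendix B).

**Theorem 2 (RM-GP-TS).** *Fix $T$, $G>0$, $\epsilon>0$, a prescribed schedule $\nu_t$ and any rule for the meta-weights. There is a two-point SE instance on which $\max_ig_i\le G$ with probability at least $1-\delta/4$, and RM-GP-TS has*
$$\mathbb E[R_T]\ge(1-\epsilon)\,G\sum_{t\le T}\nu_t.$$

### 4.3 Practical Implications

Corollary 1 singles out the *harmonic schedule*
$$\nu_t=\min(1,n/t). \tag{5}$$
Among all schedules with $\max_tt\nu_t\le n$, it gives the meta-tasks the most weight in every iteration. With fixed meta-weights, it is thus the most trusting schedule at a given worst-case price.

Under (5), fixed-weight RM-GP-UCB has regret at most $2Gn+2E_T$, while RM-GP-TS can have regret about $Gn\log(T/n)$. For $n=T^{2/3}$ and the SE kernel, the ratio grows like $\log T$. This confirms the ranking suggested by Dai et al. and locates its cause. The proof of Theorem 2 applies equally to an algorithm that randomizes between upper confidence bounds, so the advantage comes from averaging.

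## 5 The Price of Online Meta-Weight Optimization

Moving weight toward a task with a much smaller gap can of course reduce regret. To isolate the cost of the movement, we now use a common bound $G_i=G$. Define
$$A=\max_{t\le T}t\nu_t,\qquad V=\frac12\sum_{t<T}\|\omega_{t+1}-\omega_t\|_1,\qquad \theta_M=1-2^{1-M}.$$
We call $V$ the *movement* of the meta-weights.

### 5.1 Arbitrary Updates

Our main result determines how the worst case grows with $V$ (proof in Appendix C).

**Theorem 3 (Price of movement).**

*(a) For every horizon, schedule and sequence of meta-weights,*
$$\mathrm{Rev}\le GA\,\min\big\{1+V,\ \ 81M(1+V)^{\theta_M}\big\}.$$

*(b) For every $M\ge2$, $V\ge0$ and $\epsilon>0$, there is an integer $J$ with the following property. For every integer $n\ge1$, with $T=2^Jn$ and the schedule (5), there are prescribed meta-weights with movement at most $V$ such that $|\omega_{t,i}-1/M|\le\epsilon$ for all $t,i$, and*
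$$\mathrm{Rev}\ge \frac{GA}{264}\,(1+V)^{\theta_M}.$$

In (b) we have $A=n$ and $E_T=o(n)$ as $n\to\infty$. By Theorem 1, the worst-case regret of RM-GP-UCB with movement $V$ therefore has order $GA(1+V)^{\theta_M}$ for each fixed $M$. Part (a) holds along every sample path, so it also covers learned weights.

The exponent approaches $1$ very quickly. Once $M\ge1+\log_2\log_2(2+V)$, the bound $GA(1+V)$ is tight up to an absolute constant.

The key step in (a) is to restrict the menu to the walls of a grid of mesh $1/s$. This moves each buyer's choice by at most one cell, at a total cost of $\mathcal O(V/s)$. What remains is a union of $\mathcal O(Ms)$ problems with one dimension fewer. Balancing the two terms halves the distance from the exponent to $1$ with each additional task. The weights in (b) move like an odometer whose digits have about $V^{1/2},V^{1/4},V^{1/8},\ldots$ positions.

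**Less Trust Can Cause More Regret.** Take $\epsilon=1/M$ in (b) and halve $\nu_t$. Each meta-task now receives weight at most $\min(1,n/t)/M$ in each iteration, which is what it receives under (5) with uniform meta-weights. Nevertheless, the revenue is at least $Gn(1+V)^{\theta_M}/528$, compared with $Gn$ for uniform meta-weights. Lowering the weights of the meta-tasks, without raising any of them at any time, can thus multiply the worst-case regret by an arbitrarily large factor.

### 5.2 Follow-The-Regularized-Leader

For meta-tasks of equal size, the update of Dai et al. is
$$\omega_{t,i}\propto\exp\Big(-\kappa\sum_{s<t}\overline d_{i,s}\Big),\qquad \overline d_{i,s}=\max_j\big(|y_{i,j}-\mu_s(x_{i,j})|+\beta_{s+1}\sigma_s(x_{i,j})\big), \tag{6}$$
where $\kappa>0$ is a learning rate. We have omitted a term of $\overline d_{i,s}$ that is common to all tasks. The next result shows that this rule pays for its movement (proof in Appendix D).

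**Theorem 4.**

*(a) The weights (6) satisfy*
$$V\le\log M+\kappa\min_i\sum_{t<T}\big(\overline d_{i,t}-\min_{i'}\overline d_{i',t}\big).$$
*In particular, $\mathrm{Rev}\le GA(1+\log M)$ if some task has the smallest estimated gap in every iteration.*

*(b) Fix $\kappa>0$ and $J\ge2$, and let $M=(343^J-1)/342$. For every large $n$, with $T=2\cdot4^Jn$ and the schedule (5), there is an instance with the SE kernel, $B=5/4$, a positive noise level and $E_T=o(n)$ with the following property. With probability at least $1-\delta/2$, all $g_i\le3$, one task always has the smallest estimated gap, and RM-GP-UCB with the weights (6) has*
$$R_T\ge\frac{n\log M}{200}-E_T-2.$$

On the same instance, every fixed choice of meta-weights has regret at most $(3+o(1))n$, by Theorem 1(a) and Corollary 1.

## 6 Discussion

Our results concern worst cases and do not quantify the benefit of similar tasks. Three further limits should be noted.

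- **Size of the effect.** Since $\mathrm{Rev}\le G\sum_t\nu_t\le GA(1+\log T)$, a large multiplier requires a long horizon. Under the geometrically decaying schedule in the experiments of Dai et al., $\mathrm{Rev}$ is bounded uniformly in $T$. Our separations concern the slowly decaying schedules that their theory also admits.
- **Constants.** The bounds in Theorem 3 match in the exponent, but their constants differ by a factor of order $M$.
- **Learned weights.** Theorem 3(b) uses prescribed weights, and we do not claim that (6) can be made to follow them. Our lower bound for (6) is Theorem 4(b), which uses a small noise level.

## 7 Related Works

The closest work is Dai et al. (2022), from which we take the algorithms and the update (6). Nguyen et al. (2025) derive related upper bounds for clustered meta-tasks, and Lin et al. (2025) prove that transfer can accelerate BO. Hvarfner et al. (2026) examine failures of multi-task GP models. In $\pi$BO (Hvarfner et al., 2022), the exponent of a prior decays like $1/t$, as in (5). We know of no earlier matching lower bound for weighted acquisition transfer, and no analysis of the cost of changing its weights.

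Several of our tools come from mechanism design. The optimality of a posted price, which underlies Corollary 1, is due to Myerson (1981) and Riley and Zeckhauser (1983). Discounting a menu to accommodate approximately rational buyers is an idea of Nisan, reported by Balcan et al. (2008). Hart and Reny (2015) showed that revenue need not be monotone in the valuations.

Briest et al. (2015) and Hart and Nisan (2019) showed that menus can earn unboundedly more than simple prices. Given Theorem 1, their examples already indicate that unrestricted weights can be costly, and we use their method of converting separated allocations into geometrically growing prices. Psomas et al. (2022) proved that this method loses only a constant factor. They also use valuations that sweep back and forth, and a relaxation to consecutive buyers that resembles our bound $1+V$.

To our knowledge, the correspondence with regret and the sharp dependence of revenue on the length of the path of valuations are new.

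## 8 Conclusion

The worst-case harm that earlier tasks can do through an averaged acquisition function is the revenue of an optimal menu. Fixed meta-weights limit it to $G\max_tt\nu_t$, and a movement of $V$ can multiply it by a factor of order $(1+V)^{1-2^{1-M}}$. A robust rule for learning task similarity should therefore control how far its weights travel, in addition to the dissimilarity of the tasks that it selects.

## A Proof of Theorem 1

### A.1 Proof of Lemma 2

By Lemma 1, with probability at least $1-\delta/4$ we have $0\le U_t-f\le2\beta_t\sigma_{t-1}$ for all $t$. Since $x_t$ maximizes $\zeta_t=F_t+(1-\nu_t)(U_t-f)$, it follows that $e_t\le2\beta_t\sigma_{t-1}(x_t)$.

The chain rule for determinants gives $\sum_t\log(1+\sigma_{t-1}^2(x_t)/\lambda)\le2\gamma_T$. Since $\lambda\le3$, concavity gives $\log(1+s/\lambda)\ge s\log(4/3)$ for $s\in[0,1]$. Hence $\sum_t\sigma_{t-1}^2(x_t)\le7\gamma_T$. By Cauchy–Schwarz, $\sum_te_t\le2\beta_T\sqrt{7T\gamma_T}\le E_T$. ∎

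### A.2 The Upper Bound

Fix $\rho\in(0,1)$ and consider the discounted menu $\{(q(x),(1-\rho)\Delta(x)):x\in\mathcal D\}$. A maximizer of $f$ supplies a free entry. Let $z_t$ be an input whose entry maximizes the utility of buyer $t$. By this choice and by (4),
$$v_t\cdot q(z_t)-(1-\rho)\Delta(z_t)\ge v_t\cdot q(x_t)-(1-\rho)\Delta(x_t),$$
$$v_t\cdot q(x_t)-\Delta(x_t)\ge v_t\cdot q(z_t)-\Delta(z_t)-e_t.$$
Adding these inequalities gives $\Delta(x_t)\le\Delta(z_t)+e_t/\rho$. The payments $(1-\rho)\Delta(z_t)$ sum to at most $\mathrm{Rev}$. On the event of Lemma 2, therefore,
$$R_T\le\frac{\mathrm{Rev}}{1-\rho}+\frac{E_T}{\rho}\qquad\text{for all }\rho\in(0,1).$$
The infimum of the right side is $(\sqrt{\mathrm{Rev}}+\sqrt{E_T})^2$. ∎

### A.3 The Lower Bound

We first show that SE instances can realize any menu.

**Lemma 3.** *Let $\mathcal Z\subset[0,G]^{M+1}$ be finite and let $\xi>0$. There is an SE instance with one input for each $(z_0,\ldots,z_M)\in\mathcal Z$, at which $f=-z_0$ and $f_i=f+z_i$. Moreover, with probability at least $1-\delta/4$, we have $0\le\overline U_i-f_i\le\xi$ for all $i$.*

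*Proof.* The functions $\phi_i(x)=x_ie^{-\|x\|^2/2}$, $i=0,\ldots,M$, are the derivatives of $k(x,x')$ in $x'$ at $x'=0$. They are orthonormal in the RKHS. The map $\phi=(\phi_0,\ldots,\phi_M)$ sends the unit ball onto the ball of radius $e^{-1/2}$.

Put $b=G\sqrt{e(M+1)}$. For each $z\in\mathcal Z$, choose $x$ in the unit ball with $b\phi(x)=z$. The functions $f=-b\phi_0$ and $f_i=f+b\phi_i$ take the required values and have norm at most $\sqrt2\,b=B$.

Let every meta-task observe every input $r$ times. Then $\overline\sigma_i^2\le\lambda/r$. Since $\gamma_N=\mathcal O((\log N)^{M+2})$ (Srinivas et al., 2010), we have $2\tau\overline\sigma_i\le\xi$ for large $r$. Now apply Lemma 1 to each meta-task with $\delta'=\delta/(4M)$. ∎

If $\mathrm{Rev}\le E_T$, part (b) holds on a one-point domain. Otherwise choose $c<1$ close to $1$ and $0<\xi\le(1-c)\min_iG_i$ such that
$$E':=(E_T+T\xi)/c<\mathrm{Rev}.$$
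Put $\rho=\sqrt{E'/\mathrm{Rev}}$. Let $(q_t,p_t)_{t\le T}$ solve (2), and add the entry $(0,0)$. All prices are at most $G$, since $p_t\le\|v_t\|_1$. Apply Lemma 3 to the vectors
$$c\,\big((1-\rho)p,\ G_1q_1,\ldots,G_Mq_M\big),$$
one for each entry $(q,p)$.

Work on the events of Lemmas 2 and 3. Then $g_i\le cG_i+\xi\le G_i$. At the input corresponding to $(q,p)$,
$$0\le F_t-c\big(v_t\cdot q-(1-\rho)p\big)\le\xi.$$
If $(q_t',p_t')$ is the entry queried in iteration $t$, it follows that
$$v_t\cdot q_t'-(1-\rho)p_t'\ge v_t\cdot q_t-(1-\rho)p_t-(e_t+\xi)/c.$$
Adding the constraint $v_t\cdot q_t-p_t\ge v_t\cdot q_t'-p_t'$ gives $p_t'\ge p_t-(e_t+\xi)/(c\rho)$. Since $\max f=0$,
$$R_T=c(1-\rho)\sum_tp_t'\ge c(1-\rho)(\mathrm{Rev}-E'/\rho)=c\big(\sqrt{\mathrm{Rev}}-\sqrt{E'}\big)^2.$$
Taking $c$ sufficiently close to $1$ completes the proof. ∎

## B Proof of Theorem 2

For small $\eta>0$, apply Lemma 3 with $\xi=\eta G$ to the two vectors $0$ and $G(1-2\eta,1-\eta,\ldots,1-\eta)$. On the event of that lemma, $g_i\le G$. At the first input all functions vanish. At the second, $f=-(1-2\eta)G$ and every $f_i=\eta G$.

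Draw the samples $\overline f_i^{\,t}$ in advance, independently of the coins that decide between the target and the meta-tasks. As $r\to\infty$, we have $\tau\overline\sigma_i\to0$, and $\overline\mu_i\to f_i$ in probability by Lemma 1. For large $r$, therefore, with probability at least $1-\eta$ all $MT$ samples are within $\eta G/3$ of their meta-functions at both inputs.

On this event, every iteration that follows the meta-tasks queries the second input, whatever the meta-weights are. Thus $\mathbb E[R_T]\ge(1-\eta)(1-2\eta)G\sum_t\nu_t$, and it suffices to take $\eta\le\epsilon/3$. ∎

## C Proof of Theorem 3

Revenue is homogeneous in the valuations, so we take $G=1$ and $v_t=\nu_t\omega_t$. We may assume $A>0$. We repeatedly use the fact that, for probability vectors $u,u'$ and any $y\in\mathbb R^M$,
$$|(u'-u)\cdot y|\le\tfrac12\|u'-u\|_1\operatorname{osc}(y). \tag{7}$$

### C.1 The Linear Bound and Corollary 1

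For a nonempty compact set $S\subset\mathbb R^M\times\mathbb R_+$, a real $r\ge0$ and a probability vector $u$, define
$$\Phi^S_r(u)=\max_{(q,p)\in S}\big(u\cdot q-rp/A\big),\qquad Z(S)=\sum_{t=1}^T\big[\Phi^S_{t-1}(\omega_t)-\Phi^S_t(\omega_t)\big].$$
Every summand is nonnegative. The maximum of two non-increasing functions decreases by at most the sum of their decreases, so
$$Z(S\cup S')\le Z(S)+Z(S'). \tag{8}$$
Regrouping the sum gives
$$Z(S)=\Phi_0^S(\omega_1)-\Phi_T^S(\omega_T)+\sum_{t<T}\big[\Phi_t^S(\omega_{t+1})-\Phi_t^S(\omega_t)\big]. \tag{9}$$

**Lemma 4.** *The total payment for a menu $\mathcal M$ is at most $A\,Z(\mathcal M)$, and $Z(\mathcal M)\le1+V$.*

*Proof.* If $\nu_t=0$, buyer $t$ pays nothing. Otherwise the chosen entry $(q_t,p_t)$ attains $\Phi_r^{\mathcal M}(\omega_t)$ at $r=A/\nu_t\ge t$. Hence $-p_t/A$ is a subgradient of the convex function $r\mapsto\Phi_r^{\mathcal M}(\omega_t)$ at that point. It is therefore at least the slope of the chord over $[t-1,t]$, which gives
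$$p_t\le A\big[\Phi^{\mathcal M}_{t-1}(\omega_t)-\Phi^{\mathcal M}_t(\omega_t)\big].$$
This proves the first claim. The second follows from (7) and (9), because $\Phi^{\mathcal M}_r\in[0,1]$ and every entry has $\operatorname{osc}(q)\le1$. ∎

For Corollary 1, put $\overline G=\sum_i\omega_iG_i$. Then $v_t=\overline G\nu_tu$ for a fixed probability vector $u$, so Lemma 4 with $V=0$ gives $\mathrm{Rev}\le\overline GA$. Conversely, the first $s$ buyers accept the entry $(\mathbf 1,\overline G\nu_s)$, which earns $\overline Gs\nu_s$. ∎

### C.2 The Upper Bound with Exponent $\theta_M$

Let $P$ be the convex hull of $\mathcal M$ and $[-1,0]^M\times\{0\}$. The added points have nonpositive value, so $\Phi^P=\Phi^{\mathcal M}$ and $Z(P)=Z(\mathcal M)$. Every $(q,p)\in P$ has $q\in[-1,1]^M$ and $\operatorname{osc}(q)\le1$.

A *slice of order $j$* is a nonempty set
$$S=\{(q,p)\in P:\ q_i-q_M=c_i\ \text{ for all }i\in I\},$$
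where $I\subseteq\{1,\ldots,M-1\}$ and $|I|=M-1-j$. We call the other $j$ indices in $\{1,\ldots,M-1\}$ *unfixed*. The set $P$ is the slice of order $M-1$. Let $Z_j$ be the supremum of $Z(S)$ over slices of order $j$.

If $(q,p)\in S$, then $(q-(\max_iq_i)\mathbf 1,\,0)$ lies in $S\cap([-1,0]^M\times\{0\})$. Thus $\Phi^S_r\in[-1,1]$, and (7) and (9) give
$$Z_j\le2+V. \tag{10}$$

**Lemma 5.** *We have $Z_0\le2$. For $1\le j\le M-1$ and every integer $s\ge1$,*
$$Z_j\le2+2V/s+3js\,Z_{j-1}.$$

*Proof.* On a slice of order $0$, we have $u\cdot q=q_M+\sum_{i<M}u_ic_i$. The difference $\Phi_{t-1}^S(u)-\Phi_t^S(u)$ is then independent of $u$. Hence $Z(S)$ telescopes and is at most $2$.

Now let $S$ have order $j\ge1$, and define its *walls*
$$S'=\{(q,p)\in S:\ q_i-q_M\in s^{-1}\mathbb Z\ \text{ for some unfixed }i\}.$$
This set is nonempty: take a point of $S$ in $[-1,0]^M\times\{0\}$ and replace an unfixed coordinate by $q_M$. It is a union of at most $j(2s+1)\le3js$ slices of order $j-1$. By (8),
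$$Z(S')\le3js\,Z_{j-1}.$$

Fix $r$ and $u$. Let $(q,p)$ attain $\Phi^S_r(u)$, and join it by a segment to a point that attains $\Phi^{S'}_r(u)$. The segment lies in $S$ by convexity. Let $(q',p')$ be its first point in $S'$. The objective is linear and non-increasing along the segment, so $(q',p')$ also attains $\Phi_r^{S'}(u)$.

Before reaching $(q',p')$, no unfixed difference $q_i-q_M$ meets $s^{-1}\mathbb Z$, so each changes by at most $1/s$. The fixed differences do not change. Therefore
$$\operatorname{osc}(q-q')\le2/s. \tag{11}$$

Restrict $\Phi_t^S$ and $\Phi_t^{S'}$ to the segment from $\omega_t$ to $\omega_{t+1}$. Both restrictions are convex and Lipschitz. At any point of differentiability, the derivative of either one equals $(\omega_{t+1}-\omega_t)\cdot q$ for every corresponding maximizer $(q,p)$. Integrating, and using (7) and (11), we obtain
$$\Phi_t^S(\omega_{t+1})-\Phi_t^S(\omega_t)\le\Phi_t^{S'}(\omega_{t+1})-\Phi_t^{S'}(\omega_t)+\|\omega_{t+1}-\omega_t\|_1/s.$$
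Finally, $\Phi_0^S-\Phi_0^{S'}\le2$ and $\Phi_T^S\ge\Phi_T^{S'}$. Substituting into (9) gives $Z(S)\le Z(S')+2+2V/s$. ∎

Put $W=1+V$. We prove by induction that $Z_j\le81M\,W^{1-2^{-j}}$. The case $j=0$ follows from Lemma 5. For $j\ge1$, let
$$Y=81M\,W^{1-2^{1-j}}\ge Z_{j-1},\qquad X=\sqrt{MWY}=9M\,W^{1-2^{-j}}.$$
If $W\le MY$, then (10) gives $Z_j\le2W\le2X$. Otherwise take $s=\lfloor\sqrt{W/(MY)}\rfloor$, which is at least half of $\sqrt{W/(MY)}$. Lemma 5 then gives $Z_j\le2+4X+3X\le9X$.

This closes the induction. The case $j=M-1$, together with Lemma 4, proves part (a). ∎

### C.3 The Lower Bound

**Sizes of the digits.** Let $d=M-1$ and $K_0=1$. For $i=1,\ldots,d$, let $m_i\ge1$ be the largest integer such that
$$K_{i-1}m_i(m_i-1)\le2^{i-d-3}V, \tag{12}$$
and put $K_i=K_{i-1}m_i$. By maximality,
$$2K_{i-1}m_i^2\ge K_{i-1}m_i(m_i+1)>2^{i-d-3}V,$$
so $K_i^2\ge2^{i-d-4}VK_{i-1}$. Iterating this inequality gives
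$$K:=K_d\ge\prod_{r=1}^d\big(2^{-r-3}V\big)^{2^{-r}}\ge V^{\theta_M}/32.$$
Since also $K\ge1$, we have $33K\ge1+V^{\theta_M}\ge(1+V)^{\theta_M}$.

**Weights and allocations.** Take an integer $L\ge\sum_im_i^2$, and put $a=1/(4L)$. For $l\in\{1,\ldots,L\}$ and $c\in\prod_i\{0,\ldots,m_i-1\}$, define
$$u(c)=\tfrac1M\mathbf 1+8a\Big(m_1c_1,\ \ldots,\ m_dc_d,\ -\sum_im_ic_i\Big),$$
$$y(c)=\Big(\frac{c_1}{4m_1},\ \ldots,\ \frac{c_d}{4m_d},\ 0\Big),\qquad q(l,c)=y(c)+\Big(\tfrac12+a(l-\|c\|^2)-\overline y(c)\Big)\mathbf 1,$$
where $\overline y(c)$ is the average of the $M$ coordinates of $y(c)$.

Every coordinate of $u(c)$ is within $2\sum_im_i^2/L$ of $1/M$. For large $L$, therefore, $u(c)$ is a probability vector within $\epsilon$ of uniform. Both $|y_i(c)-\overline y(c)|$ and $|a(l-\|c\|^2)|$ are at most $1/4$, so $q(l,c)\in[0,1]^M$. Direct calculation gives
$$u(c)\cdot q(l',c')=\tfrac12+a\big(l'+\|c\|^2-\|c-c'\|^2\big).$$

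List the $J=LK$ tuples $(l,c_1,\ldots,c_d)$ in lexicographic order. Write $u^j$ and $q^j$ for the vectors of the $j$-th tuple. An earlier tuple has $l'<l$, or else $l'=l$ and $c'\ne c$. Hence
$$u^j\cdot(q^j-q^{j'})\ge a\quad\text{for all }j'<j,\qquad\text{and}\qquad u^j\cdot q^j>a. \tag{13}$$

**Movement.** Along the list, the digit $c_i$ runs through its range $LK_{i-1}$ times. Each run, including the reset, moves coordinate $i$ of $u$ by at most $16a\,m_i(m_i-1)$. The last coordinate moves no more than the others combined. By (12),
$$\frac12\sum_{j<J}\|u^{j+1}-u^j\|_1\le4\sum_{i=1}^dK_{i-1}m_i(m_i-1)\le V.$$

**Prices.** Let block $j$ consist of the iterations $2^{J-j}n<t\le2^{J-j+1}n$. Set $\omega_t=u^j$ on block $j$, and $\omega_t=u^J$ for $t\le n$. These weights traverse the list backwards, so their movement is at most $V$.

Offer the entry $(0,0)$ and the entries $(q^j,p^j)$ with $p^j=a2^{j-J-1}$. On block $j$ we have $\nu_ta\ge p^j$. By (13), a buyer in this block strictly prefers entry $j$ to every cheaper entry, and so pays at least $p^j$. Each block therefore pays at least $2^{J-j}np^j=an/2$. Summing over the blocks,
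$$\mathrm{Rev}\ge\frac{Jan}2=\frac{nK}8\ge\frac{n(1+V)^{\theta_M}}{264}.\qquad∎$$

## D Proof of Theorem 4

### D.1 The Upper Bound

Let $\rho_t=\max_i\omega_{t+1,i}/\omega_{t,i}\ge1$. Then
$$\tfrac12\|\omega_{t+1}-\omega_t\|_1=\sum_i(\omega_{t+1,i}-\omega_{t,i})_+\le1-1/\rho_t\le\log\rho_t.$$
For any fixed $i$, the update (6) gives
$$\log\rho_t=\log(\omega_{t+1,i}/\omega_{t,i})+\kappa\big(\overline d_{i,t}-\min_{i'}\overline d_{i',t}\big).$$
The first terms telescope to at most $\log M$, because $\omega_{1,i}=1/M$. The bound on $\mathrm{Rev}$ follows from Theorem 3(a). ∎

### D.2 The Lower Bound

**The instance.** The domain consists of $J+2$ points $x^*,x^\circ,z_1,\ldots,z_J$ on the real line. Whatever their spacing, we may take $\gamma_t=\frac{J+2}2\log(1+t)$. Put
$$p_j=4^{-j}/32,\qquad c=\tfrac43\log7,\qquad \epsilon_j=c\,4^{-j}/(\kappa n),$$
and take $n$ so large that $\epsilon_1\le0.1$. The target is given by $f(x^*)=0$, $f(x^\circ)=-1$ and $f(z_j)=-p_j$.

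For $j=1,\ldots,J$, group $j$ contains $343^{J-j}$ meta-tasks, each with
$$f_i=f+\tfrac14\mathbf 1_{\{z_j\}}+(2+\epsilon_j)\mathbf 1_{\{x^\circ\}}.$$
Every meta-task observes every input $r$ times. All these functions have Euclidean norm below $1.14<B$.

**An idealized model.** First suppose that the Gram matrix of the domain is the identity and that $\sigma=0$, so that $\beta_t=\tau=B$. Along any query sequence, $\mu_t=(1-\sigma_t^2)f$.

At an input $x\ne x^\circ$, the expression maximized in (6) is at most $\frac14+\frac1{128}+\frac54<1.6$. At $x^\circ$, for a task in group $j$, it equals
$$2+\epsilon_j-\sigma_t^2(x^\circ)+B\sigma_t(x^\circ)\ge2.$$
Thus $\overline d_{i,t}$ is $\epsilon_j$ plus a term common to all tasks. The resulting weights $\omega^0_t$ do not depend on the queries, and they give group $j$ a total weight proportional to
$$7^{-3j}\exp\big(-c\,4^{-j}(t-1)/n\big).$$

Let block $j$ consist of the iterations $4^jn<t\le2\cdot4^jn$. On this block, for $h\ge1$, the weights of groups $j+h$ and $j-h$ relative to group $j$ are at most, respectively,
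$$7^{-3h}e^{2c(1-4^{-h})}\le7^{-h}\qquad\text{and}\qquad7^{3h}e^{-c(4^h-1)}\le7^{-h}.$$
Here we used $1-4^{-h}\le3h/4$ and $4^h-1\ge3h$. Since $2\sum_{h\ge1}7^{-h}=1/3$, group $j$ has weight at least $3/4$.

Define $F_t^0=f+\nu_t\sum_i\omega^0_{t,i}(f_i-f)$. On block $j$ we have $16p_j\le\nu_t\le1/4$, and hence
$$F_t^0(z_j)\ge\tfrac3{16}\nu_t-p_j\ge\tfrac18\nu_t,\qquad F_t^0(x)\le\tfrac1{16}\nu_t\quad\text{for }x\ne z_j.$$
Each iteration of block $j$ therefore either queries $z_j$ and has regret $p_j$, or has $\max F_t^0-F_t^0(x_t)\ge p_j$. The block has $4^jn$ iterations, so every query sequence satisfies
$$R_T+\sum_t\big(\max F_t^0-F_t^0(x_t)\big)\ge Jn/32. \tag{14}$$

**Passing to the SE kernel with noise.** Fix $r$ so large that $|\overline U_i-f_i|<1/(2T)$ in the idealized model. There are finitely many query sequences of length $T$. Along each one, the quantities $\overline U_i$, $\overline d_{i,t}$, $\omega_t$ and $F_t$ are continuous functions of the Gram matrix, of $\sigma$, and of the finitely many noise values. The RKHS norms are also continuous in the Gram matrix near the identity.

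Take the points far enough apart and $\sigma>0$ small enough. Then all norms are at most $B$, and $\beta_T\le2$, so $E_T=\mathcal O_J(\sqrt{n\log n})$. With probability at least $1-\delta/4$, all noise values are at most $\sqrt\sigma$ in absolute value. On this event, continuity gives the following for every query sequence:

- $g_i\le3$ for all $i$.
- $|F_t-F_t^0|\le1/T$ for all $t$.
- Every maximum in (6) is attained at $x^\circ$, where all meta-observations exceed $\mu_t(x^\circ)$.

The last property implies that the order of the estimated gaps does not change with $t$. The second, together with Lemma 2, bounds the sum in (14) by $E_T+2$. Since $\log M<J\log343<6J$, we conclude that with probability at least $1-\delta/2$,
$$R_T\ge\frac{Jn}{32}-E_T-2\ge\frac{n\log M}{200}-E_T-2.\qquad∎$$
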